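\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tp}{\tilde\pi}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\A}{\mathcal{A}}

\title{How rough is too rough? Delayed Nonparametric Bandits with Discontinuous Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arya and Yang proved that two $\epsilon$-greedy strategies based on kernel regression are strongly consistent under delayed rewards when the mean reward functions are continuous. Kernel regression on independent data needs no continuity, so one might expect this assumption to be removable. We show that it is not, and find how far it can be relaxed in two directions. For bounded mean rewards in the Sobolev space $W^{s,p}$ with $sp<d$, consistency holds when the exploration probability is at least of the order of the bandwidth to the power $dsp/(d-sp)$. Examples in dimensions one and two show that this exponent is exact. They also give problems on which one of the two strategies is consistent and the other is not. For two arms with lower semicontinuous mean rewards, the worst-case limiting fraction of wrong allocations equals the limiting fraction of pending rewards, however slowly exploration decays. In particular, delay alone can destroy consistency, even when every reward eventually arrives.
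\end{abstract}

\section{Introduction}
In a contextual bandit problem, a decision maker sees a covariate, chooses an arm, and learns the reward of that arm only. The problem goes back to \citet{woodroofe}, and its nonparametric study to \citet{yangzhu}. A physician, for instance, may predict the effect of each treatment by averaging the outcomes of similar patients, while the outcomes of many recent patients are still unknown. For this situation, \citet{aryayangb} compared two randomized strategies. One lowers its exploration probability at every round, and the other does so only when a reward arrives. They proved both strongly consistent for continuous mean rewards, under conditions that involve the delays only through the number of observed rewards.

We ask how far continuity can be relaxed. A measurable function is nearly constant on all but a small part of a typical kernel window, and with independent sampling that part has little influence. A bandit strategy, however, chooses where each arm is sampled. If it pulls an arm mostly on the exceptional part, the estimate of that arm can be wrong on the whole window. We show that delays fixed in advance can make this happen over almost the entire covariate space. We then determine when it can happen, in terms of the exploration rate (Theorem \ref{thm:sob}) and of the number of pending rewards (Theorem \ref{thm:backlog}).

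\section{Setup and related literature}
There are $\ell\ge2$ arms, and the covariates $X_j\in[0,1]^d$ are i.i.d.\ with law $P_X$. Pulling arm $I_j$ at round $j$ gives the reward
\[
Y_j=f_{I_j}(X_j)+e_j,
\]
which is reported at a time $t_j\in[j,\infty]$. Let $\A_n=\{j:t_j<n\}$ index the rewards available at round $n$, and let $\tau_n=|\A_n|$. The strict inequality makes $\tau_n$ known before the $n$th pull. With $f^*=\max_if_i$, put
\[
R_n=\frac{\sum_{j\le n}f_{I_j}(X_j)}{\sum_{j\le n}f^*(X_j)},\qquad
W_n=\frac1n\,\#\{j\le n:f_{I_j}(X_j)<f^*(X_j)\}.
\]
A strategy is \emph{strongly consistent} if $R_n\to1$ almost surely. Under Assumption \ref{a1} below this is equivalent to $W_n\to0$ almost surely, because $P(0<f^*(X_1)-f_i(X_1)<\epsilon)\to0$ as $\epsilon\to0$. We write $B(x,h)$ for a closed Euclidean ball, $|S|$ for the Lebesgue measure of $S\subset\mathbb R^d$, and $c,C$ for positive constants that may change.

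The consistency theorems of \citet{yangzhu} and \citet{qianyang} without delays, and of \citet{aryayanga,aryayangb} with delays, proceed through uniform convergence of the estimates to continuous functions. They give sufficient conditions only. For i.i.d.\ data, local averaging is consistent without continuity \citep{stone,devroyewagner}. \citet{bhj} construct bandit rules that are consistent for all measurable rewards, but these rules are of a different kind. Regret bounds under delay are studied by \citet{joulani}, and under batching with smooth rewards by \citet{jiangma}.

It is well known that adaptive sampling can bias a misspecified regression. \citet{dimakopoulou} and \citet{aryasri} use inverse probability weights for this reason. In kernelized bandit optimization, \citet{maran} note that a vanishing approximation error need not give vanishing per-round regret. Our examples use this kind of bias, together with two classical devices, the Smith--Volterra--Cantor set and the gliding hump. What has to be shown is that the strategy itself produces the harmful design, at infinitely many scales. We know of no earlier result that identifies either of the two thresholds below.

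\section{The strategies}
Let $h_n\downarrow0$ be the bandwidths and $\pi_n\downarrow0$ the exploration sequence, with $\ell\pi_1\le1$. The strategies $\eta_1$ and $\eta_2$ of \citet{aryayangb} use the exploration probabilities
\[
\tp_n=\pi_n\quad\text{for }\eta_1,\qquad \tp_n=\pi_{\tau_n}\quad\text{for }\eta_2 .
\]
\begin{enumerate}[Step 1.]
\item \textbf{Initialize.} Pull the arms in cyclic order until each has an observed reward.
\item \textbf{Estimate.} At round $n$, with $h=h_{\tau_n}$, compute
\[
D_{i,n}(x)=\sum_{j\in\A_n,\,I_j=i}K\Big(\frac{x-X_j}{h}\Big),\qquad
\hat f_{i,n}(x)=\frac1{D_{i,n}(x)}\sum_{j\in\A_n,\,I_j=i}K\Big(\frac{x-X_j}{h}\Big)Y_j .
\]
The \emph{greedy} arm at $x$ maximizes $\hat f_{i,n}(x)$.
\item \textbf{Select and pull.} Draw $V_n$ uniformly from $[0,1]$. If $(i-1)\tp_n<V_n\le i\tp_n$ for some $i\le\ell$, pull arm $i$ and call the round \emph{forced}. Otherwise pull the greedy arm at $X_n$. Return to Step 2.
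\end{enumerate}
Ties and zero denominators may be resolved by any measurable rule based on the available data. None of our results depends on this choice.

\section{Consistency of the strategies}
We keep the usual assumptions on the design, the errors and the kernel, and drop continuity.

\begin{assumption}\label{a1}
The $f_i$ are measurable, bounded and nonnegative, and $\E f^*(X_1)>0$.
\end{assumption}
\begin{assumption}
$P_X$ has a density that is bounded above and away from zero on $[0,1]^d$.
\end{assumption}
\begin{assumption}
The errors are independent and centered, with $\E|e_j|^m\le m!\,v^2c^{m-2}/2$ for $m\ge2$. The sequences $(X_j)$, $(e_j)$, $(V_j)$ and $(t_j)$ are mutually independent. Almost surely, Step 1 ends and $\tau_n\to\infty$.
\end{assumption}
\begin{assumption}\label{a4}
$K$ is nonnegative and Lipschitz, vanishes outside $B(0,1)$, and has $K(0)>0$.
\end{assumption}

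Assumptions \ref{a1}--\ref{a4} are in force throughout. We condition on the delays and treat them as nonrandom. The following quantity takes the place of the modulus of continuity.

\begin{definition}
The exceptional fraction of $f_i$ at $x$ is
\[
\theta_i(x,h,\epsilon)=h^{-d}\,\big|\{y\in B(x,h)\cap[0,1]^d:|f_i(y)-f_i(x)|>\epsilon\}\big| .
\]
Define $\theta_i^-$ in the same way, with the condition $f_i(y)<f_i(x)-\epsilon$.
\end{definition}

\begin{lemma}\label{lem:est}
Put $m_n=\tau_n\tp_nh_{\tau_n}^d$, and suppose that
\begin{equation}\label{eq:var}
m_n/\log\tau_n\to\infty .
\end{equation}
For every arm $i$, $x\in(0,1)^d$ and $\epsilon\in(0,1)$, almost surely for all large $n$, we have $D_{i,n}(x)\ge cm_n$ and
\[
|\hat f_{i,n}(x)-f_i(x)|\le C\epsilon+C\,\frac{\tau_nh_{\tau_n}^d\,\theta_i(x,h_{\tau_n},\epsilon)}{D_{i,n}(x)} .
\]
The same bound holds for $f_i(x)-\hat f_{i,n}(x)$ with $\theta_i^-$ in place of $\theta_i$. The constants do not depend on $x$ or $\epsilon$.
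\end{lemma}

\begin{proof}
While $\tau_n$ is constant, the estimates do not change and $m_n$ does not increase. It therefore suffices to consider the first $n$ for each value of $\tau_n$. Along these $n$, a failure probability $C\exp(-c_\epsilon m_n)$ is summable by \eqref{eq:var}. Write $h=h_{\tau_n}$.

Each round of $\A_n$ after Step 1 independently has probability at least $c\tp_nh^d$ of being forced to arm $i$ with kernel weight at least $K(0)/2$. Chernoff's inequality gives $D_{i,n}(x)\ge cm_n$ outside an event of the required probability. Likewise, by Bernstein's inequality, at most $C\tau_nh^d\theta_i+\epsilon m_n$ covariates indexed by $\A_n$ lie in the set defining $\theta_i$. The same holds for $\theta_i^-$.

For the noise, list $\A_n$ in order of reporting time. The weight $w_j=K((x-X_j)/h)1\{I_j=i\}$ is a function of the covariates, the $V$'s and the errors earlier in the list. For small $\lambda=\lambda(\epsilon)>0$, the moment condition gives $\E\exp(\pm\lambda we_j)\le\exp(\lambda\epsilon w)$ whenever $0\le w\le\max K$. The resulting supermartingales yield
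\[
P\Big(\Big|\sum w_je_j\Big|>\epsilon D_{i,n}(x)+\epsilon m_n\Big)\le2\exp(-\lambda\epsilon m_n).
\]
Now apply the Borel--Cantelli lemma, and split $\hat f_{i,n}(x)-f_i(x)$ into the noise, the exceptional covariates and the remaining covariates.
\end{proof}

We will also use the following consequence of dominated convergence and the martingale strong law. Let $E_n\subset[0,1]^d$ be determined before round $n$.
\begin{equation}\label{eq:freq}
\text{If a.s.\ almost every $x$ is in finitely many $E_n$, then }\#\{j\le n:X_j\in E_j\}=o(n)\text{ a.s.}
\end{equation}

\begin{theorem}\label{thm:suff}
Suppose that \eqref{eq:var} holds, and that $\theta_i(x,h_{\tau_n},\epsilon)=o(\tp_n)$ for all $i$ and $\epsilon$ and almost every $x$. Then the strategy is strongly consistent.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:est} and Fubini's theorem, almost surely $\hat f_{i,n}(x)\to f_i(x)$ for almost every $x$. At such $x$ the greedy arm is eventually optimal. Apply \eqref{eq:freq}, and note that forced rounds have limiting frequency zero.
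\end{proof}

Thus \eqref{eq:var} alone suffices when the $f_i$ are continuous almost everywhere. The second hypothesis guards against a design that pulls an arm at every opportunity on its exceptional set, and only when forced elsewhere. The next result shows that the strategy can come close to this design.

\subsection{Sobolev rewards}
Let $h_n=n^{-a}$ and $\pi_n=n^{-b}/\ell$ with $a,b>0$. We consider delays with $\tau_n=\Omega(n^\gamma)$, where $0<\gamma\le1$. For independent delays, this holds almost surely as soon as $\E\tau_n=\Omega(n^\gamma)$, by Chernoff's inequality. For $0<s\le1$ and $1\le p<d/s$, put
\[
\kappa=\frac{dsp}{d-sp},\qquad \beta=\begin{cases}b/\gamma&\text{for }\eta_1,\\ b&\text{for }\eta_2.\end{cases}
\]

\begin{theorem}\label{thm:sob}\
\begin{enumerate}[a)]
\item Suppose that $ad+\beta<1$ and $\beta\le a\kappa$. Then the strategy is strongly consistent whenever all $f_i\in W^{s,p}((0,1)^d)$ and $\tau_n=\Omega(n^\gamma)$. For $s=p=1$, the same holds for functions of bounded variation.
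\item Let $d\in\{1,2\}$, $\ell=2$ and $K(u)=(1-|u|^2)_+^d$. Suppose that $ad+3\beta<1$ and $\beta>a\kappa$. For every $\epsilon>0$ there are a function $f_2\in W^{s,p}((0,1)^d)$ with $0\le f_2\le3$, and nonrandom delays with $\tau_n\asymp n^\gamma$, such that for $f_1\equiv1$, uniform covariates and no noise,
\[
P\big(\liminf_nW_n\ge1-\epsilon\big)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For a), we have $\tp_n\ge c\tau_n^{-\beta}$, so \eqref{eq:var} holds. Lemma \ref{lem:sob} in Appendix \ref{app:sob} gives $\theta_i(x,h,\epsilon)=o(h^\kappa)$ almost everywhere, and Theorem \ref{thm:suff} applies. Part b) is proved in Appendix \ref{app:under}.
\end{proof}

The kernels in b) are the Epanechnikov kernel for $d=1$ and the biweight kernel for $d=2$. For these sequences, the condition of Theorem 3 of \citet{aryayangb} reads $2ad+4\beta<1$, which implies $ad+3\beta<1$. So for these kernels Theorem \ref{thm:sob} decides every pair $(a,b)$ that their theorem admits. The examples satisfy all of their assumptions except continuity.

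\subsection{Semicontinuous rewards}
Theorem \ref{thm:sob} might suggest that slow enough decay of $\pi_n$ always gives consistency. It does not. Define the limiting fraction of pending rewards by
\[
\Delta=\limsup_n\,(1-\tau_n/n).
\]

\begin{theorem}\label{thm:backlog}
Let $h_n=n^{-a}$ with $0<a<1/d$, and let $\pi_n\downarrow0$ be any sequence with $n\pi_nh_n^d/\log n\to\infty$. The following hold for both strategies.
\begin{enumerate}[a)]
\item If the $f_i$ are lower semicontinuous, then $\limsup_nW_n\le(\ell-1)\Delta$ almost surely.
\item Let $d=1$ and $\ell=2$, and let $K$ be even and strictly decreasing on $[0,1]$. For every $\Delta\in(0,1)$ and $\epsilon>0$, there are an open set $U$ and nonrandom finite delays with this value of $\Delta$ such that, for $f_1\equiv1$, $f_2=2\cdot1_U$, uniform covariates and no noise,
\[
\limsup_nW_n\ge\Delta-\epsilon\quad\text{almost surely.}
\]
\end{enumerate}
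\end{theorem}

\begin{proof}
Part b) is proved in Appendix \ref{app:over}. For a) we may assume that $\Delta<1$. Then $\tau_n\asymp n$ and \eqref{eq:var} holds. Fix $\alpha>0$.

Semicontinuity gives $\theta_i^-(x,h,\epsilon)=0$ for small $h$. The Lebesgue differentiation theorem gives $\theta_i(x,h,\epsilon)\to0$ for almost every $x$. Hence, by Lemma \ref{lem:est}, two things hold almost surely for almost every $x$ and all $i$. First, $\liminf_n\hat f_{i,n}(x)\ge f_i(x)$. Second, $\hat f_{i,n}(x)\to f_i(x)$ along those $n$ for which $D_{i,n}(x)\ge\alpha nh_n^d$. So eventually a suboptimal arm $i$ can be greedy at $x$ only if $D_{i,n}(x)<\alpha nh_n^d$. By \eqref{eq:freq}, all but $o(n)$ of the wrong allocations $j\le n$ satisfy
\begin{equation}\label{eq:sparse}
D_{I_j,j}(X_j)<\alpha jh_j^d\le\alpha nh_n^d .
\end{equation}

Partition $[0,1]^d$ into dyadic cubes with side of order $h_n$. Take them so small that $K((x-y)/h)\ge K(0)/2$ whenever $h\ge h_n$ and $x,y$ share a cube. Fix a cube $Q$ and an arm $i$. Let $j\le n$ be the last round, if any, with $X_j\in Q$ and $I_j=i$ that satisfies \eqref{eq:sparse}. At that round, at most $C\alpha nh_n^d$ pulls of $i$ in $Q$ have been reported, and all other earlier ones are pending. By Bernstein's inequality and a union bound, almost surely for large $n$, the number of rounds pending at time $j$ with covariate in $Q$ is at most
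\[
(j-\tau_j)P_X(Q)+\alpha nh_n^d,
\]
simultaneously for all $j\le n$ and all $Q$. Thus at most $(\Delta+o(1))nP_X(Q)+C\alpha nh_n^d$ pulls of $i$ in $Q$ satisfy \eqref{eq:sparse}.

Finally, choose a map $\iota$ from covariates to arms that is constant on the cubes of a fixed dyadic partition, and optimal outside a set of probability $\alpha$. Wrong allocations with $I_j=\iota(X_j)$ have limiting frequency at most $\alpha$. Sum the previous bound over the $O(h_n^{-d})$ cubes and the other $\ell-1$ arms in each. This gives $\limsup_nW_n\le(\ell-1)\Delta+C\alpha$, and we let $\alpha\to0$.
\end{proof}

\subsection{Strategy $\eta_1$ versus strategy $\eta_2$}
Take $d$, $\ell$ and $K$ as in Theorem \ref{thm:sob} b), with $ad+3b/\gamma<1$. Strong consistency for all $f_i\in W^{s,p}$ and all delays with $\tau_n=\Omega(n^\gamma)$ then holds
\[
\text{for $\eta_1$ if and only if } b\le\gamma a\kappa,\qquad\text{for $\eta_2$ if and only if } b\le a\kappa .
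\]
\citet{aryayangb} concluded from sufficient conditions that $\eta_2$ has the wider scope. On these classes the difference is a property of the strategies themselves.

\textbf{Illustration 1.} Let $d=2$ and consider mean rewards of bounded variation, so that $\kappa=2$. Take $a=1/20$, $b=1/12$ and $\gamma=1/2$. The theorem of Arya and Yang covers both strategies for continuous rewards. Strategy $\eta_2$ remains consistent on the whole class. Yet there is a problem in the class on which $\eta_1$, with positive probability, is wrong in at least $99\%$ of rounds in the limit.

\textbf{Illustration 2.} Let $d=1$, $h_n=n^{-1/4}$ and $\pi_n\asymp1/\log n$, and apply Theorem \ref{thm:backlog} b) with $\Delta=1/2$ and $\epsilon=0.01$. The function $2\cdot1_U$ is lower semicontinuous, so both strategies are strongly consistent on this problem without delay. With the constructed delays every reward arrives and $\tau_n\ge(1/2-o(1))n$, but $\limsup W_n\ge0.49$ almost surely.

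Neither failure is due to a lack of information. Suppose that the estimates use forced rounds only, as in the epoch-greedy method of \citet{langford}, and let $\Pi_n=\sum\tp_j$ over the reported rounds after Step 1. The proof of Lemma \ref{lem:est} then gives a denominator of at least $c\Pi_nh^d$ and at most $(C\theta_i+\epsilon)\Pi_nh^d$ exceptional covariates. Since $\theta_i\to0$ almost everywhere, this rule is strongly consistent under \eqref{eq:var} for all bounded measurable $f_i$.

\section{How the examples work}
In both examples $f_1\equiv1$ and there is no noise. Put $g=f_2-1$. Wherever $D_{1,n}(x)>0$, arm 2 is greedy if
\begin{equation}\label{eq:field}
\Phi(x)=\sum_{j\in\A_n,\,I_j=2}K\Big(\frac{x-X_j}{h_{\tau_n}}\Big)g(X_j)
\end{equation}
is positive, and arm 1 is greedy if it is negative. The descriptions in this section are informal.

\textbf{Setup 1: the better arm is underestimated.} Here $g=1$ except near the points of a sequence of refining lattices. Low rewards collected at the current lattice points keep $\Phi$ negative, except on tiny balls around the cell centers. Since $h_{\tau_n}$ stays fixed while nothing is reported, arm 2 is pulled on those balls for a long time. They too give low rewards, and they supply the new points of the next lattice. These rewards are reported gradually, so that all lattice points carry equal weight.

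\textbf{Setup 2: the worse arm is overestimated.} Here $g=-1$ outside a sparse open set $U$. High rewards from a thin interval of $U$ make arm 2 greedy on a wide interval next to it. The far end of the wide interval lies in $U$. Points whose windows see only that end then form a new thin interval on which arm 2 is greedy. This repeats across the covariate space, while most rewards from the thin intervals are held back. Once these are reported, arm 2 is greedy on almost the whole space, and it stays so until the next report.

\section{Conclusion}
The continuity assumption of Arya and Yang can be weakened to continuity almost everywhere at no cost. It can be weakened to Sobolev regularity at the price of more exploration, and to lower semicontinuity at the price of a vanishing fraction of pending rewards. Our examples show that neither price can be lowered in general.

The lower bounds have limits. Theorem \ref{thm:sob} b) treats one standard kernel in each of the dimensions one and two. Its failure probability may be very small, because the proof conditions on the initial covariates. Theorem \ref{thm:backlog} b) holds almost surely and for a broad class of kernels, but is proved in dimension one. Both use delays designed for the purpose. We do not know whether the exponent $\kappa$ remains necessary without delay, or what happens for the histogram method.

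\begin{thebibliography}{99}
\bibitem[Arya and Sriperumbudur(2023)]{aryasri} Arya, S. and Sriperumbudur, B. K. (2023). Kernel $\epsilon$-greedy for multi-armed bandits with covariates. arXiv:2306.17329.
\bibitem[Arya and Yang(2020a)]{aryayanga} Arya, S. and Yang, Y. (2020a). Randomized allocation with nonparametric estimation for contextual multi-armed bandits with delayed rewards. \emph{Statist. Probab. Lett.} 164, 108818.
\bibitem[Arya and Yang(2020b)]{aryayangb} Arya, S. and Yang, Y. (2020b). To update or not to update? Delayed nonparametric bandits with randomized allocation. arXiv:2005.13078.
\bibitem[Blanchard et al.(2023)]{bhj} Blanchard, M., Hanneke, S. and Jaillet, P. (2023). Contextual bandits and optimistically universal learning. arXiv:2301.00241.
\bibitem[Devroye and Wagner(1980)]{devroyewagner} Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. \emph{Ann. Statist.} 8, 231--239.
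\bibitem[Di Nezza et al.(2012)]{dpv} Di Nezza, E., Palatucci, G. and Valdinoci, E. (2012). Hitchhiker's guide to the fractional Sobolev spaces. \emph{Bull. Sci. Math.} 136, 521--573.
\bibitem[Dimakopoulou et al.(2019)]{dimakopoulou} Dimakopoulou, M., Zhou, Z., Athey, S. and Imbens, G. (2019). Balanced linear contextual bandits. \emph{Proc. AAAI}.
\bibitem[Evans and Gariepy(1992)]{eg} Evans, L. C. and Gariepy, R. F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.
\bibitem[Jiang and Ma(2024)]{jiangma} Jiang, R. and Ma, C. (2024). Batched nonparametric contextual bandits. arXiv:2402.17732.
\bibitem[Joulani et al.(2013)]{joulani} Joulani, P., Gy\"orgy, A. and Szepesv\'ari, C. (2013). Online learning under delayed feedback. \emph{Proc. ICML}.
\bibitem[Langford and Zhang(2007)]{langford} Langford, J. and Zhang, T. (2007). The epoch-greedy algorithm for contextual multi-armed bandits. \emph{Proc. NIPS}.
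\bibitem[Maran and Szepesv\'ari(2026)]{maran} Maran, D. and Szepesv\'ari, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
\bibitem[Qian and Yang(2016)]{qianyang} Qian, W. and Yang, Y. (2016). Kernel estimation and model combination in a bandit problem with covariates. \emph{J. Mach. Learn. Res.} 17(149), 1--37.
\bibitem[Stone(1977)]{stone} Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.
\bibitem[Woodroofe(1979)]{woodroofe} Woodroofe, M. (1979). A one-armed bandit problem with a concomitant variable. \emph{J. Amer. Statist. Assoc.} 74, 799--806.
\bibitem[Yang and Zhu(2002)]{yangzhu} Yang, Y. and Zhu, D. (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. \emph{Ann. Statist.} 30, 100--121.
\end{thebibliography}

\appendix
\section{Appendix}

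\subsection{The exceptional fraction of a Sobolev function}\label{app:sob}
\begin{lemma}\label{lem:sob}
If $f_i\in W^{s,p}$ with $sp<d$, then $\theta_i(x,h,\epsilon)=o(h^\kappa)$ as $h\to0$, for almost every $x$ and all $\epsilon>0$. For $s=p=1$ this also holds for functions of bounded variation.
\end{lemma}

\begin{proof}
Write $f=f_i$ and $p^*=dp/(d-sp)$, so that $\kappa=sp^*$. Let $\|\cdot\|_{x,h}$ be the $L^{p^*}$ norm for the uniform probability on $B(x,h)$.

For $s=1$, and for bounded variation with $p=1$, the $L^{p^*}$ differentiability theorems \citep[Section 6.1]{eg} state that $\|f-f(x)-\nabla f(x)\cdot(\cdot-x)\|_{x,h}=o(h)$ for almost every $x$. Markov's inequality gives the claim.

For $s<1$, the space $W^{s,p}$ of the unit ball embeds continuously in $L^{p^*}$ \citep[Theorem 6.7]{dpv}. Let $\bar f$ be the mean of $f$ on $B(x,h)$. Apply the embedding to $f-\bar f$ after rescaling, and bound its $L^p$ norm by the Gagliardo seminorm using Jensen's inequality. For $2h\le r$ this gives
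\[
\|f-\bar f\|_{x,h}^p\le Ch^{sp-d}\int_{B(x,h)}G_r,\qquad G_r(y)=\int_{B(y,r)\cap(0,1)^d}\frac{|f(y)-f(z)|^p}{|y-z|^{d+sp}}\,dz .
\]
Each $G_r$ is integrable, and $G_r\downarrow0$ almost everywhere as $r\downarrow0$. Lebesgue differentiation, applied for rational $r$, gives $\|f-\bar f\|_{x,h}=o(h^s)$ and $\bar f\to f(x)$ for almost every $x$. Apply Markov's inequality again.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sob} b)}\label{app:under}
Let $\rho_k=2^{-k/d}$. Put $\Lambda_k=\rho_k\mathbb Z$ if $d=1$, and $\Lambda_k=(\frac{1+\mathrm i}2)^k\mathbb Z[\mathrm i]\subset\mathbb C$ if $d=2$. This is a cubic lattice of spacing $\rho_k$. The set $Z_k$ of its cell centers is a translate of it, and $\Lambda_{k+1}=\Lambda_k\cup Z_k$. Let $\lambda=3/2$ if $d=1$ and $\lambda=(17/32)^{1/2}$ if $d=2$, and put
\[
Q_k(x)=\sum_{z\in\Lambda_k}K\Big(\frac{x-z}{\lambda\rho_k}\Big).
\]

\begin{lemma}\label{lem:lattice}
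There is a constant $Q_*>0$ such that $Q_k(x)-Q_*\asymp(\dist(x,Z_k)/\rho_k)^d$ for all $x$ and $k$.
\end{lemma}

\begin{proof}
By similarity, take $k=0$. If $d=1$ and $|x|\le1/2$, then $Q_0(x)=\frac{16}9+\frac43(\frac14-x^2)$.

If $d=2$, only the four corners of the cell containing $x$ contribute. Let $v$ be the displacement of $x$ from the cell center, and put $t=|v|\le2^{-1/2}$, $A=1/32$ and $H=A-t^2$. Let $y_1\ge y_2$ be the numbers $|v_1\pm v_2|$. Then $y_1^2+y_2^2=2t^2$, $y_1\ge t$, and
\[
\lambda^4Q_0(x)=\sum_{j=1,2}\big[(H+y_j)_+^2+(H-y_j)_+^2\big].
\]
If $y_1\le H$, as is the case near the center, this equals $4A^2+(4-8A)t^2+4t^4$. If $y_1>H$ and $t\le1/16$, then $H\ge7A/8$, and the sum is at least $4H^2+2H^2>4.5A^2$. If $t>1/16$, the sum is at least $(A+t-t^2)^2>8A^2$. So the claim holds with $Q_*=4A^2/\lambda^4$.
\end{proof}

\textbf{Step 1: parameters.} Since $\beta>a\kappa$, we can choose
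\[
\frac{sp}{d-sp}<\omega<\omega'<\frac{\beta}{ad}.
\]
Put
\[
\delta_k=\rho_k^\omega,\quad u_k=C_0\delta_k\rho_k,\quad r_k=\rho_k^{1+\omega'},\quad N_k=\lceil(\lambda\rho_k)^{-1/a}\rceil,\quad M_k=N_k^{1-\beta}\rho_k^d .
\]
Here $C_0$ is chosen, by Lemma \ref{lem:lattice}, so that $Q_k(x)\ge Q_*+2\delta_k^d$ when $\dist(x,Z_k)\ge u_k$. Note that $h_{N_k}=\lambda\rho_k(1+o(\delta_k^d))$ and $N_{k+1}/N_k\to2^{1/(ad)}>2$.

For small enough $\zeta>0$, the ratios
\begin{equation}\label{eq:ratios}
\frac{u_m}{\rho_k},\qquad\frac{(u_m/\rho_k)^{d+1}}{\delta_k^d},\qquad\frac{r_m}{\delta_k\rho_k},\qquad\frac{M_k}{N_mr_m^d},\qquad\frac{k}{\delta_k^d\sqrt{M_k}}
\end{equation}
tend to zero as $m\to\infty$, uniformly over $m\le k\le(1+\zeta)m+2$. Indeed, at $k=m$ each is at most a constant times a positive power of $\rho_m$, and the exponents change by $O(\zeta)$ over this range. For the last ratio this uses $2ad\omega+ad+\beta<ad+3\beta<1$.

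Fix a large $k_0$. Below, constants do not depend on $k_0$, and $o(\cdot)$ refers to $k_0\to\infty$, uniformly in $k\ge k_0$. The \emph{sites} of generation $k_0$ are the points of $\Lambda_{k_0+1}\cap[0,1]^d$. Those of generation $m>k_0$ are the points of $Z_m\cap[0,1]^d$. Generation $m$ is \emph{retired} at stage $k$ if $k>(1+\zeta)m$.

\textbf{Step 2: the reward function.} Fix a Lipschitz function $\varphi$ with $|\varphi|\le1$ and $\int\varphi=0$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,4)$. Fix an even Lipschitz function $\psi$ with $0\le\psi\le1$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. The \emph{ball} of a site $z$ of generation $m$ is $B(z,4u_m)$, and its \emph{bump} is
\[
\varphi\Big(\frac{x-z}{u_m}\Big)+\psi\Big(\frac{x-z}{r_m}\Big).
\]
Omit the bump if the ball meets the ball of a site of an earlier generation. Let $g$ be $1$ minus the sum of the remaining bumps, and let $f_2=1+g$. The supports are disjoint, so $0\le f_2\le3$. If the bump of $z$ is present, then
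\begin{equation}\label{eq:core}
g(x)=-\psi((x-z)/r_m)\quad\text{on }B(z,u_m).
\end{equation}

Consider a sum $F$ of $O(2^m)$ disjointly supported translates of $\varphi(\cdot/u)$, or of $\psi(\cdot/u)$. The interpolation inequality $\|F\|_{W^{s,p}}\le C\|F\|_{L^p}^{1-s}\|F\|_{W^{1,p}}^s$ bounds its norm by $C(2^mu^{d-sp})^{1/p}$. For $u\le u_m$ this is $O(\rho_m^{(\omega(d-sp)-sp)/p})$, which is summable in $m$. Hence $f_2\in W^{s,p}$. The balls have total measure $O(\sum_{m\ge k_0}\delta_m^d)=o(1)$.

\textbf{Step 3: the delays.} Only the rounds $n_j=j+2\lfloor(j^{1/\gamma}-j)/2\rfloor$ can have their rewards reported. They increase strictly, $n_j\sim j^{1/\gamma}$, and $n_j$ has the parity of $j$. From now on we label round $n_j$ by $j$. Stage $k\ge k_0$ consists of the two batches
\[
S_k=(2N_k,3N_k],\qquad L_k=(3N_k,2N_{k+1}],
\]
except that $S_{k_0}=(0,3N_{k_0}]$. Reports are made only at the ends of batches, so $S_{k_0}$ is the initialization. Rewards that we do not schedule are never reported.

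Group the arm 2 rounds of $S_{k_0}$ into consecutive \emph{cycles}, each with one round for every site of generation $k_0$. The \emph{mass} of generation $k_0$ is the number of reported cycles. The mass of generation $m>k_0$ is
\[
r_m^d\int\psi\ \sum_{j\in S_m\text{ reported}}(1-2\tp_j).
\]
To \emph{raise} a generation to mass $\mu$ means to report the shortest initial segment of its cycles, or of $S_m$, that gives mass at least $\mu$. The overshoot is at most $1$. If $\mu=O(M_k)$ and $m\le k$ is not retired at stage $k$, then by \eqref{eq:ratios} this takes $o(N_m)$ rewards. In particular it is possible.

Let $\Pi$ be the sum of $\tp_j$ over the reported rounds after initialization, and let $\Pi_k$ be its value during $S_k$. We arrange that during $S_k$, for $k>k_0$, exactly $N_k$ rewards have been reported and every unretired generation $m<k$ has mass $\mu_k+O(1)$, where
\begin{equation}\label{eq:tune}
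\mu_k(Q_*+\delta_k^d)=\Pi_kh_{N_k}^d\int K+O(k),\qquad\mu_k\asymp M_k .
\end{equation}
The schedule is as follows.
\begin{itemize}
\item At the end of $S_{k_0}$, report one cycle, and enough arm 1 rewards to make the total $N_{k_0}$. Put $\mu_{k_0}=1$ and $\Pi_{k_0}=0$.
\item At the end of $S_k$, $k>k_0$, raise generation $k$ to mass $\mu_k$.
\item At the end of $L_k$, raise all generations $m\le k$ that are unretired at stage $k+1$ to a mass $\mu\ge\mu_k$. Then report an initial segment of $L_k$ that makes the total $N_{k+1}$. The batch is long enough because $N_{k+1}\ge2N_k$.
\end{itemize}
It remains to choose $\mu$. For any $\mu\le CM_k$, the segment of $L_k$ has length $(1+o(1))(N_{k+1}-N_k)$. On it, $\tp_j$ equals $(1+o(1))j^{-\beta}/2$ for $\eta_1$ and $(1+o(1))N_k^{-\beta}/2$ for $\eta_2$. The raises add $o(N_k^{1-\beta})$ to $\Pi$. Hence
\[
\Pi_{k+1}=\Pi_k+(c_1+o(1))N_k^{1-\beta}
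\]
for a constant $c_1>0$. Summing gives $\Pi_{k+1}\asymp N_k^{1-\beta}$ and $\Pi_{k+1}\ge(2^{(1-\beta)/(ad)}-o(1))\Pi_k$. Since $1-\beta>ad$, it follows that $\Pi_{k+1}h_{N_{k+1}}^d\ge(1+c)\Pi_kh_{N_k}^d$. So the difference
\[
\mu(Q_*+\delta_{k+1}^d)-\Pi_{k+1}h_{N_{k+1}}^d\int K
\]
is negative at $\mu=\mu_k$ and positive at $\mu=CM_k$, for a large constant $C$. As a function of $\mu$ it has jumps of size $O(k)$, since at a jump each generation adds at most one reward or one cycle. Take $\mu_{k+1}$ to be the first point where it changes sign. This proves \eqref{eq:tune}. The delays are nonrandom, and $\tau_n\asymp n^\gamma$ in the original time scale.

\textbf{Step 4: the region under control.} Number the batches after initialization by $t=1,2,\dots$, and let $G_0=[0,1]^d$. If batch $t$ belongs to stage $k$, its bandwidth is at most $2\rho_k$, and we put
\[
G_t=\{x:B(x,4\rho_k)\text{ lies in }G_{t-1}\text{ and contains no site retired at stage }k\}.
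\]
Since $\sum_{k'\ge k}\rho_{k'}=O(\rho_k)$, the set $G=\bigcap_tG_t$ satisfies
\[
|G|\ge1-O(\rho_{k_0})-\sum_{m\ge k_0}O\big(2^m2^{-(1+\zeta)m}\big)=1-o(1).
\]
Let $x\in G_t$. A site first retired at stage $k'\le k$ is farther than $4\rho_{k'}$ from $x$, and its ball has radius $o(\rho_{k'})$. So $B(x,3\rho_k)$ meets no ball of a retired site. Unretired sites of generation at most $k$ are $\rho_{k+1}$-separated, and their balls have radius $o(\rho_k)$. Therefore
\begin{equation}\label{eq:present}
\text{every point of $\Lambda_{k+1}\cap B(x,2.5\rho_k)$ is an unretired site whose bump is present.}
\end{equation}

\textbf{Step 5: a sum of independent terms.} Condition on the event that, in every cycle of $S_{k_0}$, each covariate falls within $r_{k_0}^2$ of its assigned site. This event has positive probability, and the covariates remain independent given it. In batch $t$, with bandwidth $h$, define
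\[
\Phi^\circ(x)=\sum_{j\text{ reported}}K\Big(\frac{x-X_j}h\Big)\xi_j .
\]
Here $\xi_j=g(X_j)$ if round $j$ is an initialization round of arm 2 or is forced to arm 2. If $j$ is an unforced round of $S_m$ with $m>k_0$, then $\xi_j=-\sum_z\psi((X_j-z)/r_m)$, summed over the sites of generation $m$. Otherwise $\xi_j=0$. The terms are independent and bounded.

We compute the mean at $x\in G_t$ in a stage $k>k_0$. The forced rounds contribute $\Pi\int K((x-y)/h)g(y)\,dy$. Since $\int\varphi=0$, a bump of generation $m$ changes this integral by $O(u_m^{d+1}/h+r_m^d)$. The window meets $O(1)$ bumps of generation at most $k$, all unretired, and $O(2^{m-k})$ bumps of each generation $m>k$. The total effect of generation $m>k$ decreases geometrically in $m$. By \eqref{eq:ratios}, the forced rounds therefore contribute $\Pi h^d(\int K+o(\delta_k^d))$.

An unretired site $z$ whose generation $m$ has mass $\mu$ contributes $-\mu[K((x-z)/h)+o(\delta_k^d)]$. For $m>k_0$ the error in the bracket is $O((r_m/h)^d)$. This holds because $K$ is Lipschitz when $d=1$, and because $\psi$ is even and $\nabla K$ is Lipschitz when $d=2$. For $m=k_0$ the error is $O(r_{k_0}^2/h)$. Only $O(1)$ sites contribute. From \eqref{eq:tune} and \eqref{eq:present} we obtain
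\begin{align*}
\E\Phi^\circ(x)&=\mu_k\big[Q_*+\delta_k^d-Q_k(x)+o(\delta_k^d)\big]&&\text{during }S_k,\\
\E\Phi^\circ(x)&\le-\mu_k\,[Q_*-o(1)]&&\text{during }L_k .
\end{align*}
For the second line, note that $h$ and $\Pi$ change by factors $1+o(1)$ between the two batches. The new sites form a translate of $\Lambda_k$, so by Lemma \ref{lem:lattice} they subtract at least $\mu_k(Q_*-o(1))$.

The variance of $\Phi^\circ(x)$ is $O(M_k)$, and $\Phi^\circ$ has Lipschitz constant $O(N_k/\rho_k)$. Bernstein's inequality on a net gives
\[
\sup_{G_t}|\Phi^\circ-\E\Phi^\circ|\le k\sqrt{M_k}=o(\delta_k^d\mu_k),
\]
except with probability $\exp(Ck-ck^2)$. In each batch of a stage $k\ge k_0$, the initialization and forced rounds also make $D_{1,n}>0$ on $G_t$, except with probability $C2^k\exp(-cM_k)$. For large $k_0$ these probabilities sum to less than $1/2$. Outside the exceptional events, for all $t$ and $x\in G_t$,
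\begin{equation}\label{eq:signs}
\begin{array}{ll}
\text{during }S_k:&\Phi^\circ(x)>0\text{ if }\dist(x,Z_k)\le r_k,\quad\Phi^\circ(x)<0\text{ if }\dist(x,Z_k)\ge u_k;\\[2pt]
\text{during }L_k:&\Phi^\circ(x)<0 .
\end{array}
\end{equation}
For $L_{k_0}$ this holds directly: the only reported rewards of arm 2 form one cycle, on which $g=-1$, and $Q_{k_0}\ge Q_*>0$.

\textbf{Step 6: the actual allocation.} We show by induction on $t$ that the function $\Phi$ of \eqref{eq:field} equals $\Phi^\circ$ on $G_t$ during batch $t$. Initialization and forced rounds contribute equally to both sums. Any other reported round $j$ in the window of $x\in G_t$ belongs to a batch $t'<t$, and $X_j\in G_{t-1}\subset G_{t'}$. By the induction hypothesis, its arm was governed by \eqref{eq:signs}.

If $j\in L_m$, or if $j\in S_m$ and $\dist(X_j,Z_m)\ge u_m$, then arm 1 was pulled and $\xi_j=0$. If $j\in S_m$ and $\dist(X_j,Z_m)\le r_m$, then arm 2 was pulled, and $g(X_j)=\xi_j$ by \eqref{eq:core} and \eqref{eq:present}. At intermediate distances $g(X_j)=\xi_j=0$, so it does not matter which arm was pulled. This completes the induction.

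Let $G'$ be $G$ with all the balls removed. On $G'$ we have $f_2=2>f_1$, yet with positive probability arm 1 is greedy there at every round after initialization. For large $k_0$ we have $|G'|\ge1-\epsilon$, and the strong law of large numbers finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:backlog} b)}\label{app:over}
\textbf{Step 1: one block.} Normalize $\int K=1$, and put $r_0=(1-\Delta)^{-a}>1$. Since $K$ is strictly decreasing on $[0,1]$, there is $w<1/2$ with
\[
\int_{-w/r_0}^{w/r_0}K<\frac12<\int_{-w}^wK .
\]
Let $J=(-w,w)$ and $H(x)=2\int_{x-w}^{x+w}K-1$. The function $H$ is even, has $H'<0$ on $(0,1+w)$, and satisfies $H(0)>0>H(w)$. Let $z\in(0,w)$ be its positive zero, and put $z_i=z+i$.

Take a large integer $M$, then a small $\delta'$ depending on $M$, and then a small $\delta$ depending on both. A \emph{block} is the interval $[-3,2M+3]$, together with its subset
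\[
T=J\ \cup\bigcup_{i=1,3,\dots,2M-1}(z_i-\delta,z_i+\delta)\ \cup\bigcup_{i=2,4,\dots,2M}(z_i-\delta',z_i+\delta').
\]
Put $\alpha_i=(i+1)\delta/(10M)$, so that $\alpha_i\le\delta/4$ for $i\le2M$. For a family of disjoint translates of the block, let $T^+$ be the union of their copies of $T$, and put
\[
H_r(x)=\frac2r\int_{T^+}K\Big(\frac{x-y}r\Big)dy-1 .
\]
We need two facts.
\begin{enumerate}
\item[(F1)] For $r\ge r_0$ we have $H_r\le-c_0$ everywhere, where $c_0>0$ does not depend on $M$, $\delta'$ or $\delta$.
\item[(F2)] $H_1$ is positive on the copies of $[-z+\alpha_0,z-\alpha_0]$ and negative outside the copies of $(-z-\alpha_0,z+\alpha_0)$. It is bounded away from zero on both sets.
\end{enumerate}
For (F1), the thin intervals contribute $O(\delta')$. If the window meets at most one copy of $J$, use the choice of $w$. Otherwise $r\ge M$, and the copies of $J$ contribute $O(1/M)$.

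For (F2), on a block we have $0\le H_1-H=O(\delta')$. This settles all $x$ except those with $z+\alpha_0\le|x|\le z+1/4$. There $H(x)\le-c(|x|-z)$. The only thin interval in the window is the one at $z_1$, and since $K$ is Lipschitz with $K(1)=0$, it adds at most $C\delta(|x|-z+\delta)\le CM\delta(|x|-z)$. This is negligible for small $\delta$.

\textbf{Step 2: the set and the delays.} Assume that $\epsilon<1$. We build $U=\bigcup_kU_k$ in stages, starting after two initial rounds with immediate rewards. Suppose that $U_1,\dots,U_{k-1}$ are finite unions of intervals, and that all rewards up to round $\nu_{k-1}$ have been reported by that time.

Choose a large $n'>\nu_{k-1}$. Let $F$ consist of the points of $[0,1]$ farther than $2h_{n'}$ from $U_1\cup\dots\cup U_{k-1}\cup\{0,1\}$. Next choose $M,\delta',\delta$ so that $T$ fills less than a fraction $\epsilon2^{-k}/n'$ of its block. Finally choose a very large $N$. Pack $F$ with as many disjoint blocks as possible, each scaled by $h_N$, and let $U_k$ be the union of their copies of $T$.

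Let $\bar\Pi=\sum_{j\le2N}\pi_{\lceil(1-\Delta)j/2\rceil}$, so that $N\pi_N\le\bar\Pi=o(N)$. Choose integers $L,L'$ with $\bar\Pi=o(L)$, $L=o(L')$ and $L'=o(N)$ as $N\to\infty$. The stage has three phases.
\begin{enumerate}
\item Rewards are immediate through round $\lfloor(1-\Delta)N\rfloor$. The remaining rewards through round $N$ are reported at time $N$.
\item Batches $i=0,\dots,2M$ follow, of length $L'$ for even $i$ and $L$ for odd $i$. The first $L$ rewards of each batch are reported at its end. All others are reported at the end of the last batch, at time $N'=N+o(N)$.
\item The rewards of rounds $N'+1,\dots,\nu_k=\lfloor N'/(1-\Delta)\rfloor$ are reported at time $\nu_k$.
\end{enumerate}
Then $\limsup(1-\tau_n/n)=\Delta$. For either strategy, $\bar\Pi$ bounds the sum of the $\tp_j$ up to time $N'$.

We analyze stage $k$ with $U$ replaced by $U_1\cup\dots\cup U_k$. The first $\nu_k$ rounds are the same for both sets unless a covariate falls in some later $U_{k'}$, and this has probability at most $2^{-k}$.

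\textbf{Step 3: the first phase.} Split $\Phi$ in \eqref{eq:field} into the part $\Phi^{\rm f}$ from forced rounds and the rest $\Phi^{\rm g}$. Let $\Pi_n\ge cn\pi_n$ be the expected number of reported forced pulls of arm 2, and let $h=h_{\tau_n}$. For $n>n'$, the mean of $\Phi^{\rm f}$ on $F$ is $\Pi_nhH_r$, where $r=h/h_N$ and $H_r$ is read in units of $h_N$. By Bernstein's inequality on a net, for fixed $\xi\in(0,1)$ and large $n$,
\begin{equation}\label{eq:conc}
P\Big(\sup_F|\Phi^{\rm f}-\E\Phi^{\rm f}|>\xi\Pi_nh\ \text{ or }\ \inf_FD_{1,n}=0\Big)\le n^3\exp(-c\xi^2n\pi_nh_n).
\end{equation}
This bound does not depend on $U_k$ or $N$. So $n'$ can be chosen in advance to make its sum over $n>n'$, with $\xi=c_0/2$, less than $2^{-k}$. Also, with probability at least $1-2^{-k}$, none of the first $n'$ covariates is in $U_k$.

On these events, arm 2 is not greedy anywhere on $F$ in rounds $n'<n\le N$. Indeed $r\ge r_0$ in these rounds, so $\Phi^{\rm f}<0$ by (F1). By induction there has been no greedy pull of arm 2 in $U_k$, so $\Phi^{\rm g}\le0$ on $F$.

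\textbf{Step 4: the second phase.} Here $1-o(1)\le r\le1$, and $Lh_N/\log N\to\infty$. By \eqref{eq:conc} and Chernoff's inequality, the following hold with probability tending to one as $N\to\infty$.
\begin{itemize}
\item On $F$, the function $\Phi^{\rm f}$ has the signs given in (F2), with margins tending to infinity, and $\Phi^{\rm f}=o(Lh_N)$.
\item Among the first $L$ rounds of each batch, every subinterval $I$ of a block receives $L|I|+o(Lh_N)$ unforced rounds, uniformly in $I$. The same holds for whole even batches, with $L'$ in place of $L$.
\end{itemize}
The first $n'$ rounds contribute a bounded nonpositive amount to $\Phi^{\rm g}$, which affects none of the comparisons below. We use block coordinates and measure $\Phi$ in units of $Lh_N$. Let $\Gamma_i$ be the part of a block on which arm 2 is greedy during batch $i$. We claim that in every block:
\begin{enumerate}[(i)]
\item $\Gamma_i\subset[-3/2,z_i+\alpha_i]$;
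\item $\Gamma_i\supset[z_i-\delta/2,z_i-\alpha_i]$ for even $i$, and $\Gamma_i\supset[z_i-1/4,z_i-\alpha_i]$ for odd $i$;
\item $\Gamma_0\subset J$, and $\Gamma_i\subset[-3/2,3/2]\cup(z_i-\delta',z_i+\delta')$ for even $i\ge2$.
\end{enumerate}
For $i=0$ this follows from (F2). Let $i\ge1$, and assume the claim for the earlier batches.

\emph{Proof of} (i). Positive terms of $\Phi^{\rm g}$ come from pulls in $T$. So far these lie in the copies of $[-w,z_{i-1}+\alpha_{i-1}]$. None is in the window of a point of the block outside $[-3/2,z_i+\alpha_i]$, and $\Phi^{\rm f}<0$ at such a point.

\emph{Proof of} (ii). Let $x$ be in the stated interval. If $i$ is odd, its window lies to the right of $z_{i-1}-1/4$. If $i$ is even, it lies to the right of $z_{i-1}-\delta/2$. In either case, (i) and (iii) for the earlier batches show that all their greedy pulls of arm 2 in the window lie in $T$. The interval of length $\alpha_0/2$ ending at $z_{i-1}-\alpha_{i-1}$ is contained in $\Gamma_{i-1}$, and is within distance $1-\alpha_0/2$ of $x$. It contributes at least a positive constant, so $\Phi(x)>0$.

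\emph{Proof of} (iii). Let $i\ge2$ be even. By (i), it suffices to show that $\Phi(x)<0$ for $3/2<x\le z_i-\delta'$. The window of such a point misses $J$.

Suppose first that $x<z_i-1/2$. The positive terms total $O(M\delta')$. There is an odd $i'<i$ with $|x-z_{i'}+1/8|\le1$. The interval $[z_{i'}-1/4,z_{i'}-\delta]$ lies in $\Gamma_{i'}\setminus T$, and has a subinterval of length $1/20$ within distance $15/16$ of $x$. This subtracts at least $K(15/16)/20-o(1)$, which dominates when $\delta'$ is small.

Suppose next that $x\ge z_i-1/2$. The positive terms come only from the thin interval at $z_{i-1}$, and total $O(\delta)$. The interval $[z_{i-1}-\delta'/2,z_{i-1}-\delta]\subset\Gamma_{i-1}\setminus T$ subtracts at least $(\delta'/4)K(1-\delta'/2)-o(1)$. This dominates when $\delta$ is small, and the claim is proved.

\textbf{Step 5: the third phase.} All rewards of the even batches have now been reported. Let $i\in\{4,6,\dots,2M\}$ and $|x-z_i|\le1-\delta$. The window of $x$ lies in the block and misses $[-3/2,3/2]$. By (iii), all greedy pulls of arm 2 from even batches in this window lie in $T$. By (ii), those in $[z_i-\delta/2,z_i-\delta/4]$ add at least $cL'h_N$ to $\Phi(x)$, where $c$ does not depend on $N$. All other rounds contribute $O(MLh_N)=o(L'h_N)$.

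So throughout the third phase, arm 2 is greedy on a fraction at least $(M-1)(2-2\delta)/(2M+6)$ of every block. This fraction tends to one as $k\to\infty$. Since $|U|\le\epsilon$, we can take $n'$ and $N$ so large that the blocks cover measure at least $1-\epsilon-1/k$. Arm 2 is the worse arm outside $U$, and the third phase makes up a fraction $\Delta+o(1)$ of the first $\nu_k$ rounds. Thus, for large $k$ and with $N$ chosen large enough,
\[
P(W_{\nu_k}<\Delta-3\epsilon)\le C2^{-k}.
\]
The Borel--Cantelli lemma completes the proof, after replacing $\epsilon$ by $\epsilon/3$. \qed

\end{document}
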